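\documentclass{ifacconf}
\usepackage{natbib}
\usepackage{amsmath,amssymb}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{frontmatter}

\title{Data-driven semi-global stabilization of input saturated systems: sharp sample complexity under measurement noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines how large a basin of attraction can be certified for an unknown input saturated linear plant from $T$ state measurements with Gaussian noise and no process noise. For every controllable plant with spectral radius one, the largest certifiable radius grows as $T^{2+1/(2\nu)}$, where $\nu$ is the size of the largest Jordan block on the unit circle. A single procedure, given only the dimensions and the noise and confidence levels, attains this rate with a saturated linear dynamic controller. No experiment, estimator or nonlinear controller improves on it by more than a plant-dependent constant. The certifiable disturbance energy obeys the same law. With one input, the rate with $\nu$ replaced by the state dimension holds uniformly on compact sets of controllable plants, exponentially unstable ones included, up to a fixed fraction of the radius that an exact model allows. Finally, certificates given by convex invariant sets of the plant, such as LMI ellipsoids, lose a power of $T$ when the plant has an undamped oscillation or a chain of at least three integrators.
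\end{abstract}

\end{frontmatter}

\section{Introduction}
Data-driven design has recently been extended to plants with saturating actuators. Building on \cite{Per:20}, \cite{Bre:23} and \cite{Por:23} use instrumental variables and linear matrix inequalities (LMIs) to maximize an ellipsoidal estimate of the basin of attraction from noisy state measurements. Their guarantees hold as the data length $T$ tends to infinity. \cite{Seu:23} obtain ellipsoids valid for all plants consistent with a finite dataset under bounded disturbances. These results leave open how large a basin $T$ samples can justify, and whether the LMIs come close to it.

The question is sharpest for controllable plants with spectral radius one, such as integrator chains and undamped oscillators. With an exact model, low-gain feedback places any bounded set in the basin (\cite{Lin:95}). Noisy data cannot exclude a slightly unstable plant, which no bounded input can recover from far away. The size of the guarantee is then set by the data alone.

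We solve this problem for Gaussian measurement noise and experiments free of process noise. Let $\nu$ be the size of the largest Jordan block on the unit circle, and let $T$ be large.
\begin{itemize}
\item For every controllable plant with spectral radius one, with any number of inputs, the best radius certifiable with confidence $1-\delta$ at noise level $\sigma$ is
\begin{equation}\label{eq:law}
R\asymp T^{2}\left(\frac{T}{\sigma^{2}\log(1/\delta)}\right)^{1/(2\nu)},
\end{equation}
up to plant-dependent constants (Theorems~\ref{thm:main} and~\ref{thm:converse}). Certifying radius $R$ thus takes of the order of $R^{2\nu/(4\nu+1)}$ samples.
\item With one input, a corresponding bound holds uniformly on compact sets of controllable plants, including exponentially unstable ones (Theorem~\ref{thm:uniform}).
\item A method that certifies a bounded convex invariant set of the plant reaches at most order $T^{3/2}$ if there is an undamped oscillation, and $T^{7/4}$ if there is a chain of three or more integrators (Theorem~\ref{thm:sets}). This applies to any finite-sample guarantee for the ellipsoids above.
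\end{itemize}

That poles on the unit circle can be estimated faster than $T^{-1/2}$ is classical (\cite{Cha:88}; see \cite{Sim:18} for finite samples). Adaptive periodic excitation is analyzed by \cite{Wag:20}. \cite{Tsi:22} give sample complexity lower bounds for stabilization without saturation, and \cite{Pere:26} relate the duration of stabilization experiments to the spectrum of the plant. \cite{Sir:23} and \cite{Lei:26} control input constrained stochastic plants adaptively, assuming $\|A\|\le1$ in advance. Here the certificate must be valid without any prior information on the spectrum. To our knowledge, neither direction of \eqref{eq:law} was known.

Section~\ref{sec:setting} states the problem, and Section~\ref{sec:description} describes the plants compatible with the data. The design and its guarantees are in Section~\ref{sec:design}, and the matching limit is in Section~\ref{sec:limits}. Section~\ref{sec:comparison} gives the comparison with invariant sets, and conclusions follow.

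\paragraph*{Notation.} We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced norm and $\rho(\cdot)$ for the spectral radius. The norm $\|p\|$ of a polynomial is the sum of the norms of its coefficients. The function $\sat$ clips each component to $[-1,1]$. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ when also $b\lesssim a$. Constants $c,C>0$ depend only on the dimensions and on the plant, or on the compact class of plants, under consideration. The threshold implicit in ``$T$ large'' may also depend on $\sigma$ and $\delta$.

\section{Setting and certification objectives}\label{sec:setting}
Consider the plant
\begin{equation}\label{eq:plant}
x^{+}=Ax+Bv+w,\qquad v=\sat(u),\qquad y=x+e,
\end{equation}
with $x\in\mathbb R^{n}$, $u\in\mathbb R^{m}$ and unknown $\theta=(A,B)$. The noise $e(t)$ is i.i.d.\ $\mathcal N(0,\sigma^{2}I)$, with $\sigma>0$ known.

An \emph{experiment} starts from $x(0)=0$, has $w=0$ and records $y(0),\dots,y(T)$. Each input $v(t)\in[-1,1]^{m}$ may depend on the measurements so far and on independent randomization. We denote by $x_{\theta}$ the noise-free response of $\theta$ to the applied input.

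A \emph{procedure} runs an experiment and returns a causal state-feedback controller and two numbers $R,s\in[0,\infty]$. It thereby makes two claims.
\begin{description}
\item[(BoA)] If $w=0$ and $|x(0)|<R$, then $x(t)\to0$.
\item[(RS)] If $x(0)=0$ and $\|w\|_{2}<s$, then $x$ is bounded.
\end{description}
As in \cite{Por:23}, these claims concern the closed loop without measurement noise. A dynamic controller starts at rest. Fix $\delta\in(0,1/20]$.

\begin{defn}[Soundness]
A procedure is \emph{sound} if, for every $\theta\in\mathbb R^{n\times n}\times\mathbb R^{n\times m}$, its claims are true for $\theta$ with probability at least $1-\delta$ when $\theta$ generates the data.
\end{defn}

Our goal is to find the largest $R$ and $s$ that a sound procedure can return. The answer involves the accuracy
\begin{equation}\label{eq:kappa}
\kappa=\sigma\sqrt{\log(1/\delta)/T}.
\end{equation}

\section{Finite-sample data-driven description}\label{sec:description}
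\subsection{Experiment and instruments}
Let $L$ be the largest power of two with
\[
10m(n^{2}+n+1)L\le T.
\]
Then $L\asymp T$, and we assume $L\ge4n$. Divide time into slots of $5L$ samples, each with local time $t=-2L,\dots,3L-1$. In each slot, one input channel receives a \emph{burst} $b(0),\dots,b(L-1)\in[-1,1]$, and the input is otherwise zero. Put $\hat b(\zeta)=\sum_{t}b(t)\zeta^{-t}$.

The instruments are windowed sinusoids, in the spirit of the modulating functions of \cite{Shi:57}. Fix a smooth function $\varphi$, supported in $[-1,2]$ and equal to one on $[-1/2,1]$. Set
\[
f_{0}(t)=\varphi(t/L),\qquad f_{k+1}(t)=L\big(f_{k}(t-1)-f_{k}(t)\big).
\]
For $k\le2n$, the window $f_{k}$ is supported in the slot and bounded by $\sup|\varphi^{(k)}|$. For a signal $d$ and $|\zeta|=1$, let
\[
S_{k}(\zeta;d)=\sum_{t}f_{k}(t)\zeta^{-t}d(t),\qquad k=0,\dots,2n.
\]

\emph{Stage 1.} Since $L$ is a power of two, there are two $\pm1$ bursts with $|\hat b_{1}|^{2}+|\hat b_{2}|^{2}=2L$ on the unit circle (\cite{Gol:61}). Apply both to each channel. Let $\Theta_{1}$ be the set of plants $\theta'$ such that
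\[
|S_{k}(\zeta;y-x_{\theta'})|\le C_{0}\beta\sqrt L,\qquad \beta=\sigma\sqrt{\log(L/\delta)},
\]
in these slots, for all $k$ and all $L$-th roots of unity $\zeta$. Pick $\theta_{1}=(A_{1},B_{1})\in\Theta_{1}$, or any plant if $\Theta_{1}$ is empty. Let $\zeta_{1},\dots,\zeta_{n}$ be points of the unit circle nearest to the eigenvalues of $A_{1}$.

\emph{Stage 2.} Take the $2n$-th roots of unity and the points $\zeta_{i}e^{\mathrm il/L}$, for $1\le i\le n$ and $0\le l<2n$. For each such $\zeta$, one of the bursts $\operatorname{Re}\zeta^{t}$, $\operatorname{Im}\zeta^{t}$ has $|\hat b(\zeta)|\ge L/2$. Apply it to each channel. Let $\Theta$ be the set of $\theta'\in\Theta_{1}$ such that
\[
|S_{k}(\zeta;y-x_{\theta'})|\le C_{0}\kappa L
\]
for all $k$, each slot being tested at its own frequency $\zeta$.

For the true plant, each tested quantity is a centered Gaussian vector with variance $O(\sigma^{2}L)$. In Stage~2 this holds conditionally on Stage~1. The two stages contain $O(L)$ and $O(1)$ tests. By a union bound, we can fix $C_{0}=C_{0}(n,m)$ so that
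\begin{equation}\label{eq:coverage}
\mathbb P_{\theta}(\theta\in\Theta)\ge1-\delta\qquad\text{for every }\theta.
\end{equation}

\subsection{Plants compatible with the data}
For a scalar or matrix polynomial $p$ of degree at most $2n$, define the local norm
\[
|p|_{\zeta}=\sum_{k}\frac{\|p^{(k)}(\zeta)\|}{k!\,L^{k}}.
\]
It is the coefficient norm of $p(\zeta+\cdot/L)$. Equivalence of norms in finite dimension gives the following facts, uniformly in $L$.
\begin{description}
\item[(N1)] Moving $\zeta$ by $O(1/L)$ changes $|p|_{\zeta}$ by a bounded factor.
\item[(N2)] If $\deg p<2n$, then $|p|_{\zeta}\lesssim\max_{l}\|p(z_{l})\|$ for any $2n$ points $z_{l}$ within $O(1/L)$ of $\zeta$ and at mutual distances $\gtrsim1/L$.
\item[(N3)] If $p$ is scalar and monic with roots $z_{i}$, then $|p|_{\zeta}\asymp\prod_{i}(|\zeta-z_{i}|+1/L)$.
\end{description}
In the situation of (N3), some circle centered at $\zeta$, with radius in $[2/L,3/L]$, stays at distance at least $1/(8nL)$ from all roots. We call it a \emph{good circle}. On it, $|p(z)|\gtrsim|p|_{\zeta}$.

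For two plants $\theta,\theta'$, let $\chi,\chi'$ be the characteristic polynomials of $A,A'$. Let $G=(zI-A)^{-1}B$, define $G'$ likewise, and put
\[
\Delta=G'-G,\qquad p=\chi\chi',\qquad r=p\Delta .
\]
The matrix $r$ is a polynomial of degree less than $2n$. On a good circle for $p$ around $\zeta$,
\begin{equation}\label{eq:circle}
\|\Delta(z)\|\lesssim|r|_{\zeta}/|p|_{\zeta}.
\end{equation}

\begin{lem}[Open-loop accuracy]\label{lem:open}
Let $\mathcal P$ be a compact set of controllable plants, let $T$ be large and let $\theta\in\mathcal P\cap\Theta$. Every $\theta'\in\Theta$ satisfies:
\begin{enumerate}
\item[(i)] $|r|_{\zeta}\lesssim\beta|p|_{\zeta}$ for all $|\zeta|=1$;
\item[(ii)] $|r|_{\zeta}\lesssim\kappa|p|_{\zeta}$ for all $|\zeta|=1$ within $1/L$ of an eigenvalue of $A$;
\item[(iii)] $\|A'-A\|+\|B'-B\|+\|r\|\lesssim\kappa$.
\end{enumerate}
\end{lem}
\begin{pf}
The difference $d=x_{\theta'}-x_{\theta}$ satisfies $p(q)d=r(q)v$, where $q$ is the forward shift. In a slot with burst $b$ on channel $j$, multiply this identity by $f_{0}(t)\zeta^{-t}$ and sum over $t$. On the left, expand $p$ around $\zeta$ and sum by parts. On the right, use that $f_{0}=1$ on $[-2n,L]$. With $r_{j}$ the $j$-th column of $r$, we obtain
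\[
\sum_{k}\frac{p^{(k)}(\zeta)\zeta^{k}}{k!\,L^{k}}S_{k}(\zeta;d)=r_{j}(\zeta)\hat b(\zeta).
\]
If both plants pass a test, $|S_{k}(\zeta;d)|$ is at most twice its threshold. Hence $\|r(\zeta)\|\lesssim\beta|p|_{\zeta}$ at the frequencies of Stage~1, and $\|r(\zeta)\|\lesssim\kappa|p|_{\zeta}$ at those of Stage~2. By (N1) and (N2), item (i) holds for any two plants in $\Theta_{1}$, and
\begin{equation}\label{eq:centers}
|r|_{\zeta_{i}}\lesssim\kappa|p|_{\zeta_{i}},\qquad i=1,\dots,n,
\end{equation}
for any two plants in $\Theta$.

For (ii), let $\lambda$ be an eigenvalue of $A$ with $|\lambda-\zeta|\le1/L$, and let $\ell$ be a unit left eigenvector. Then $\ell^{*}G=\ell^{*}B/(z-\lambda)$. Controllability and compactness give $|\ell^{*}B|\ge c$. Apply (i) and \eqref{eq:circle} to the pair $\theta,\theta_{1}$, on a good circle $\Gamma$ around $\zeta$. If $A_{1}$ had no eigenvalue inside $\Gamma$, its transfer matrix $G_{1}$ would give
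\[
c\le\frac1{2\pi}\Big|\oint_{\Gamma}\ell^{*}(G-G_{1})\,dz\Big|\lesssim\beta/L,
\]
which is false for large $T$. Thus some $\zeta_{i}$ lies within $6/L$ of $\zeta$. Item (ii) follows from \eqref{eq:centers} and (N1).

For (iii), interpolation at the $2n$-th roots of unity gives $\|r\|\lesssim\kappa\|p\|$. Choose a circle centered at zero, with radius in $[\|A\|+1,\|A\|+2]$, at distance at least $1/(8n)$ from the roots of $p$. On it, $|p(z)|\gtrsim\|p\|$, so $\|\Delta\|\lesssim\kappa$. Now
\[
(zI-A')\Delta=B'-B+(A'-A)G.
\]
The Laurent coefficients of the right-hand side are $B'-B$ and $(A'-A)A^{k}B$. For $k<n$, Cauchy's estimate bounds them by $C\kappa(1+\|A'-A\|)$. By controllability, the same bound holds for $\|A'-A\|$, with a larger $C$. As $\kappa\to0$, this yields $\|A'-A\|+\|B'-B\|\lesssim\kappa$. Then $\|p\|\lesssim1$ and $\|r\|\lesssim\kappa$. \hfill$\blacksquare$
\end{pf}

To describe the closed loop we use the Youla parametrization (\cite{Vid:85}). For $\theta\in\mathcal P$, choose $F$ with $\rho(A+BF)<1/2$. By compactness and Lemma~\ref{lem:open}(iii), we may take $F$ from a fixed finite set, with $\rho(A'+B'F)<1/2$ for all $\theta'\in\Theta$. Define
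\[
P=I+F(zI-A-BF)^{-1}B=(I-FG)^{-1}.
\]
Define $P'$ from $\theta'$ with the same $F$, and let $\Xi=P'-P$. These matrices are analytic and uniformly bounded on $|z|\ge3/4$, and
\begin{equation}\label{eq:inverse}
P'^{-1}=P^{-1}-F\Delta .
\end{equation}

Call a strictly proper real rational matrix $\Phi$ \emph{admissible} if neither $\Phi$ nor $Y=P^{-1}(I-\Phi)$ has a pole in $|z|\ge1$. It defines the controller
\begin{equation}\label{eq:controller}
u=(I-Y)u-(I-YP)(u-Fx).
\end{equation}
The blocks $I-Y$ and $I-YP$ are stable and strictly proper, and we realize each minimally.

\begin{lem}[Closed-loop response]\label{lem:closed}
Let $\Phi$ be admissible, and let $I+\Xi Y$ be invertible on $|z|\ge1$. Then the unsaturated loop formed by $\theta'$ and \eqref{eq:controller} is exponentially stable. Its transfer matrix from $w$ to $u$ is
\begin{equation}\label{eq:H}
H=\Phi(I+\Xi Y)^{-1}F(zI-A'-B'F)^{-1}.
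\end{equation}
\end{lem}
\begin{pf}
Put $\xi=u-Fx$ and $f=F(zI-A'-B'F)^{-1}w$. The plant reads $u=P'\xi+f$, and the controller reads $Yu+(I-YP)\xi=0$. Hence $(I+Y\Xi)\xi=-Yf$, and
\[
u=f-P'Y(I+\Xi Y)^{-1}f=(I-PY)(I+\Xi Y)^{-1}f.
\]
This is \eqref{eq:H}. Along a free mode $z^{t}$ with $|z|\ge1$, the same equations force $\xi=u=0$. Since $A'+B'F$ and both controller blocks are stable, all states of the mode vanish. \hfill$\blacksquare$
\end{pf}

\section{Data-driven design strategy}\label{sec:design}
\subsection{Certificates from the confidence set}
Let $K$ be a linear time-invariant controller that stabilizes $\theta'$ without saturation, and let $H$ be the transfer matrix from $w$ to $u$. Define
\[
\mu(K,\theta')=\max_{j=1,2}\ \frac1{2\pi}\int_{-\pi}^{\pi}\|H(e^{\mathrm i\vartheta})\|^{j}\,d\vartheta .
\]
Set $\mu=\infty$ if the loop is not exponentially stable. An initial state acts as an impulse in $w$. By Fourier inversion, $|u(t)|\le\mu|x(0)|$ when $w=0$. By the Cauchy--Schwarz inequality, $|u(t)|\le\sqrt\mu\,\|w\|_{2}$ when $x(0)=0$. Thus the input never saturates if, respectively, $|x(0)|<1/\mu$ or $\|w\|_{2}<1/\sqrt\mu$.

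\emph{The procedure.} Run the experiment of Section~\ref{sec:description}, and let
\begin{equation}\label{eq:minmax}
\bar\mu(K)=\sup_{\theta'\in\Theta}\mu(K,\theta').
\end{equation}
Let $n_{c}=n_{c}(n,m)$ bound the orders of the controllers constructed below. Enumerate the controllers of order at most $n_{c}$ with rational coefficients. Return the first one that minimizes $\bar\mu$ to within $T^{-3}$, together with
\[
R=1/\bar\mu(K),\qquad s=\sqrt R.
\]
If $\Theta$ is empty, or $T$ is too small for the experiment, return $R=s=0$.

By \eqref{eq:coverage}, this procedure is sound for every $T$. Because the loop stays linear, it also certifies exponential convergence in (BoA) and a finite $\ell_{2}$-gain in (RS).

Under the hypotheses of Lemma~\ref{lem:open}, $\Theta$ is compact. Moreover, $\mu$ is continuous on the open set of stable loops, so rational coefficients cost nothing. To prove $R\gtrsim1/\eps$ for some $\eps\ge T^{-3}$, it therefore suffices to exhibit one controller with $\bar\mu\lesssim\eps$. That controller may be built from the true plant.

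\subsection{Semi-global stabilization}
At distance $1/T$ from a pole of order $\nu$, the transfer function has size $T^{\nu}$ and is known to within $\kappa$. Its inverse is thus known to within $\kappa T^{-2\nu}$. The inverse is analytic, so this accuracy extends to the pole itself and permits a bandwidth $\eps$ with $\eps^{\nu}\asymp\kappa T^{-2\nu}$.

With several inputs there is a further difficulty. An uncertain coupling lets the large excursions of a long Jordan chain saturate the input of a short one. We prevent this by giving chains of different lengths different bandwidths.

\begin{thm}\label{thm:main}
Let $(A,B)$ be controllable with $\rho(A)=1$, and let $\nu$ be the size of the largest Jordan block of $A$ on the unit circle. For $T$ large, with probability at least $1-\delta$, the procedure returns true claims with
\[
R=s^{2}\ge c\,T^{2}\kappa^{-1/\nu}.
\]
\end{thm}
\begin{pf}
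We work on the event $\theta\in\Theta$, with $\mathcal P=\{\theta\}$. Put $N=3n^{3}+n+2$. For a constant $\gamma\ge1$ fixed in Step~3, let
\[
\eps_{k}=L^{-2}(\gamma\kappa)^{1/k},\qquad\eps=\eps_{\nu}.
\]
Take $T$ so large that $L^{-1}\le\gamma\kappa\le L^{-1/3}$. Then
\[
L^{-3}\le\eps_{1}\le\dots\le\eps_{\nu}\le L^{-2}.
\]
The implied constants in Steps 1--4 do not depend on $\gamma$.

\emph{Step 1: the controller.} Let $\lambda$ range over the distinct eigenvalues of $A$ on the unit circle, and write $\omega=z/\lambda-1$. The matrices $P$ and $zI-A$ are the two Schur complements of
\[
\begin{bmatrix}zI-A-BF&-B\\F&I\end{bmatrix},
\]
whose diagonal blocks are invertible near $\lambda$. They therefore have the same nonzero exponents in their local Smith forms (\cite{Goh:82}). Thus, near $\lambda$,
\[
P=E\diag(\omega^{k_{1}},\dots,\omega^{k_{m}})\tilde E,
\]
where $E,\tilde E$ are analytic and invertible, and the nonzero $k_{a}$ are the Jordan block sizes at $\lambda$. We choose conjugate factorizations at conjugate eigenvalues, and real ones at real eigenvalues.

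Let $U_{\lambda},V_{\lambda}$ be the Hermite interpolation polynomials in $1/z$ that agree with $E,E^{-1}$ up to $O(\omega^{N})$ at $\lambda$ and vanish to order $N$ at the other unit-circle eigenvalues. Define $g_{0}=0$ and
\[
g_{k}=\Big(1-\Big(\frac{\omega}{\omega+\eps_{k}}\Big)^{N}\Big)^{N},\qquad k\ge1,
\]
\[
\Phi=\sum_{\lambda}U_{\lambda}\diag(g_{k_{1}},\dots,g_{k_{m}})V_{\lambda}.
\]
Each summand uses the $\omega$ and $k_{a}$ of its own $\lambda$. The matrix $\Phi$ is real, stable and strictly proper, and its degree is bounded in terms of $n$ and $m$.

On $|z|\ge1$ we have $|\omega+\eps_{k}|\ge\eps_{k}$, and hence $3|\omega+\eps_{k}|\ge|\omega|+\eps_{k}$. Put $M_{k}=\omega^{-k}(1-g_{k})$. Then $M_{0}=1$ and, for $k\ge1$,
\begin{equation}\label{eq:filters}
\begin{aligned}
|g_{k}|&\lesssim\Big(\frac{\eps_{k}}{|\omega|+\eps_{k}}\Big)^{N},\\
|M_{k}|&\lesssim\frac{L^{2k}}{\gamma\kappa}\Big(\frac{|\omega|}{|\omega|+\eps_{k}}\Big)^{N-n}.
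\end{aligned}
\end{equation}
Write $g=\diag(g_{k_{a}})$ and $M=\diag(M_{k_{a}})$. Near $\lambda$ in $|z|\ge1$, uniformly in $T$,
\begin{equation}\label{eq:local}
\begin{aligned}
E^{-1}\Phi E&=g+O(\omega^{N}),\\
\tilde Y:=\tilde EYE&=M+O(\omega^{N-n}).
\end{aligned}
\end{equation}
Hence $Y$ has no pole at $\lambda$. Since $P^{-1}=I-FG$ has no other poles in $|z|\ge1$, the matrix $\Phi$ is admissible.

Fix $\theta'\in\Theta$ and let $\psi_{\lambda}=\eps/(|z-\lambda|+\eps)$. We will show that $I+\Xi Y$ is invertible on $|z|\ge1$ and that
\begin{equation}\label{eq:goal}
\|\Phi(I+\Xi Y)^{-1}\|\lesssim\sum_{\lambda}\psi_{\lambda}^{2}.
\end{equation}

\emph{Step 2: the model error.} Let $\Gamma_{\lambda}$ be a good circle for $p$ around $\lambda$. By Lemma~\ref{lem:open}(ii) and \eqref{eq:circle}, $\|\Delta\|\lesssim\kappa$ on $\Gamma_{\lambda}$. There, \eqref{eq:inverse} gives $P'=P(I-F\Delta P)^{-1}$, so
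\[
\Xi=P\,(I-F\Delta P)^{-1}F\Delta\,P.
\]
Let $W=\diag(L^{-k_{a}})$, and define $\Xi_{0}$ by
\[
E^{-1}\Xi\tilde E^{-1}=W\Xi_{0}W.
\]
Since $|\omega|\le3/L$ on $\Gamma_{\lambda}$, we have $\|\Xi_{0}\|\le C_{1}\kappa$ there. The matrix $\Xi_{0}$ is analytic inside $\Gamma_{\lambda}$, so the maximum principle extends this bound to the whole disk.

Moreover, $\det P'/\det P=1+O(\kappa)$ on $\Gamma_{\lambda}$, and $\det P=\chi/\det(zI-A-BF)$. By the argument principle, $A'$ and $A$ have equally many eigenvalues inside $\Gamma_{\lambda}$. By Lemma~\ref{lem:open}(iii), the eigenvalues of $A'$ outside all these disks lie in a fixed disk $|z|\le\rho_{1}<1$.

\emph{Step 3: inside $\Gamma_{\lambda}$, with $|z|\ge1$.} By \eqref{eq:filters} and \eqref{eq:local}, $\|W\tilde YW\|\le C_{2}/(\gamma\kappa)$. Fix $\gamma=\max\{1,2C_{1}C_{2}\}$. Then
\[
Z=(I+\Xi_{0}W\tilde YW)^{-1}\Xi_{0}
\]
exists and satisfies $\|Z\|\le2C_{1}\kappa$. It follows that $I+\Xi Y$ is invertible, with
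\[
E^{-1}(I+\Xi Y)^{-1}E=I-WZW\tilde Y.
\]
Since $\|W^{-1}\|\le L^{n}$, this inverse has norm $O(L^{n})$. By \eqref{eq:local},
\[
E^{-1}\Phi(I+\Xi Y)^{-1}E=g-gWZWM+O(L^{n-N}).
\]
Here $\|g\|\lesssim\psi_{\lambda}^{2}$. Also $L^{n-N}\le L^{-4}\lesssim\psi_{\lambda}^{2}$, because $\eps\ge L^{-3}$.

It remains to bound the $(a,b)$ entry of $gWZWM$. Put $i=k_{a}$ and $j=k_{b}$. The entry vanishes if $i=0$ and is $O(|g_{i}|)$ if $j=0$. Otherwise, \eqref{eq:filters} bounds it by a constant times
\begin{equation}\label{eq:entry}
L^{j-i}\Big(\frac{\eps_{i}}{|\omega|+\eps_{i}}\Big)^{N}\Big(\frac{|\omega|}{|\omega|+\eps_{j}}\Big)^{N-n}.
\end{equation}
If $j\le i$, this is at most $\psi_{\lambda}^{2}$. If $j>i$, the product of the two fractions is at most
\[
\eps_{i}/\eps_{j}=(\gamma\kappa)^{1/i-1/j}\le L^{-1/(3n^{2})}.
\]
Using this bound $N-n-2=3n^{3}$ times cancels $L^{j-i}$ and leaves at least two powers of the first fraction. So \eqref{eq:entry} is again at most $\psi_{\lambda}^{2}$, and \eqref{eq:goal} holds in the disks.

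\emph{Step 4: outside all disks, with $|z|\ge1$.} By Step~2, $z$ is at distance $\gtrsim1/L$ from the spectra of $A$ and $A'$. Hence $\|\Delta\|\lesssim L^{n}$. Also $\psi_{\lambda}\le1/L$ and $\|\Phi\|\lesssim\sum_{\lambda}\psi_{\lambda}^{N}$. From $I+\Xi Y=\Phi+P'Y$ and $PP'^{-1}=I-PF\Delta$ we obtain
\[
(I-PF\Delta)(I+\Xi Y)=I-PF\Delta\Phi=I+O(L^{n-N}).
\]
Thus $I+\Xi Y$ has an inverse of norm $O(L^{n})$. Since $N\ge n+2$, \eqref{eq:goal} follows.

Lemma~\ref{lem:closed} now gives stability and $\|H\|\lesssim\sum_{\lambda}\psi_{\lambda}^{2}$, uniformly over $\Theta$. The integrals of $\psi_{\lambda}^{2}$ and $\psi_{\lambda}^{4}$ over the unit circle are $O(\eps)$. Therefore $\bar\mu\lesssim\eps\asymp T^{-2}\kappa^{1/\nu}$. \hfill$\blacksquare$
\end{pf}

\subsection{A uniform guarantee for single-input plants}
With one input, the guarantee does not need poles exactly on the unit circle. Let $\mathcal C$ be the set of states that some input with values in $[-1,1]$ drives asymptotically to zero. Let $R_{\infty}\in(0,\infty]$ be the radius of the largest open ball in $\mathcal C$ centered at zero. No controller exceeds $R_{\infty}$, even with an exact model.

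\begin{thm}\label{thm:uniform}
Let $m=1$, and let $\mathcal P$ be a compact set of controllable plants. There are $c=c(\mathcal P)>0$ and $T_{0}=T_{0}(\mathcal P,\sigma,\delta)$ with the following property. For all $T\ge T_{0}$ and $\theta\in\mathcal P$, with probability at least $1-\delta$, the procedure returns true claims with
\[
R=s^{2}\ge c\min\{R_{\infty},\,T^{2}\kappa^{-1/n}\}.
\]
\end{thm}
\begin{pf}
Suppose $\theta\in\Theta$. For a constant $\gamma$ chosen below, take $T$ so large that $L^{-1}\le\gamma\kappa\le1$. Let $\lambda_{1},\dots,\lambda_{n}$ be the eigenvalues of $A$, and set
\[
\eps=\max\{\rho(A)-1,\ L^{-2}(\gamma\kappa)^{1/n}\},
\]
\begin{equation}\label{eq:scalar}
\chi_{\eps}=\prod_{i}\Big(z-\frac{\lambda_{i}}{1+2\eps}\Big),\qquad\Phi=\Big(1-\frac{\chi}{\chi_{\eps}}\Big)^{2}.
\end{equation}
The roots of $\chi_{\eps}$ lie inside the unit circle, at distance $\gtrsim\eps$ from it, and within $O(\eps)$ of the $\lambda_{i}$. For $|\zeta|=1$ and $d_{i}=|\zeta-\lambda_{i}|$, it follows that
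\begin{equation}\label{eq:chieps}
|\chi_{\eps}(\zeta)|\gtrsim\prod_{i}(d_{i}+\eps),\quad|\Phi(\zeta)|\lesssim\sum_{i}\frac{\eps^{2}}{(d_{i}+\eps)^{2}}.
\end{equation}

Let $\chi_{F},\chi_{F}'$ be the characteristic polynomials of $A+BF$ and $A'+B'F$. Then $P=\chi/\chi_{F}$ and $P'=\chi'/\chi'_{F}$. With \eqref{eq:inverse}, this gives
\[
Y=\frac{\chi_{F}}{\chi_{\eps}}\Big(2-\frac{\chi}{\chi_{\eps}}\Big),\qquad\Xi=\frac{Fr}{\chi_{F}\chi_{F}'}.
\]
So $\Phi$ is admissible, and $|\Xi(\zeta)Y(\zeta)|\lesssim|r|_{\zeta}/|\chi_{\eps}(\zeta)|$.

Put $a=|\chi|_{\zeta}$. The identity $\chi'\chi_{F}=\chi\chi_{F}'+Fr$ and (N3) give $|\chi'|_{\zeta}\lesssim a+|r|_{\zeta}$. By Lemma~\ref{lem:open}(i) and (iii),
\[
|r|_{\zeta}\lesssim\min\{\kappa,\ \beta a(a+|r|_{\zeta})\}.
\]
Use the first bound when $a\ge L^{-1/4}$ and the second otherwise. In both cases $|r|_{\zeta}/a\lesssim\beta L^{-1/4}\to0$. In particular, $|p|_{\zeta}\lesssim a^{2}$.

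If all $d_{i}>1/L$, then $|\chi_{\eps}(\zeta)|\gtrsim a$, so $|\Xi Y|\le1/2$ for large $T$. Otherwise, Lemma~\ref{lem:open}(ii) gives
\[
|\Xi Y|\lesssim\kappa\prod_{i}\frac{(d_{i}+1/L)^{2}}{d_{i}+\eps}\lesssim\kappa\Big(1+\frac1{L^{2}\eps}\Big)^{n}\lesssim\frac1\gamma .
\]
Choose $\gamma$ so that this is at most $1/2$. By the maximum principle, $|\Xi Y|\le1/2$ on $|z|\ge1$. Lemma~\ref{lem:closed} and \eqref{eq:chieps} then yield $\bar\mu\lesssim\eps$.

Finally, suppose that $A$ has an eigenvalue $\lambda$ with $|\lambda|>1$ and unit left eigenvector $\ell$. Then $|\ell^{*}x^{+}|\ge|\lambda||\ell^{*}x|-\|B\|$, so every $x\in\mathcal C$ satisfies $|\ell^{*}x|\le\|B\|/(|\lambda|-1)$. Hence $\rho(A)-1\lesssim1/R_{\infty}$, which gives the stated bound. \hfill$\blacksquare$
\end{pf}

\begin{rem}
\cite{Por:23} leave the treatment of exponentially unstable plants to future work, since their experiments would need a stabilizing controller. In the setting of Theorem~\ref{thm:uniform}, none is needed when $R_{\infty}$ is large and finite. For fixed $\sigma$ and $\delta$, a fixed fraction of $R_{\infty}$ is certified with $T\asymp R_{\infty}^{2n/(4n+1)}$ samples. Put $h=2\|B\|/R_{\infty}$. Convexity of $\mathcal C$ gives $A\mathcal C\subset(1+h)\mathcal C$, so $x(t)\in((1+h)^{t}-1)\mathcal C$ during the experiment. As $hT\to0$, the state stays in a vanishing fraction of the recoverable set.
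\end{rem}

\section{Limits of arbitrary procedures}\label{sec:limits}
The converse results use a standard change of measure (see, e.g., \cite{Jed:19}).

\begin{lem}[Indistinguishable plants]\label{lem:kl}
Suppose that $|x_{\theta'}(t)-x_{\theta}(t)|\le\kappa/2$ for all $t\le T$ and all inputs with values in $[-1,1]^{m}$. For any experiment, an event with probability at most $\delta$ under $\theta'$ has probability less than $2/5$ under $\theta$.
\end{lem}
\begin{pf}
By the chain rule,
\[
\mathrm{KL}(\mathbb P_{\theta}\|\mathbb P_{\theta'})=\mathbb E_{\theta}\sum_{t=1}^{T}\frac{|x_{\theta'}(t)-x_{\theta}(t)|^{2}}{2\sigma^{2}}\le\frac{\log(1/\delta)}8 .
\]
If the conclusion failed, the data processing inequality would bound this divergence below by $\frac25\log(1/\delta)-\log2$. This is impossible for $\delta\le1/20$. \hfill$\blacksquare$
\end{pf}

From now on we use a complex Jordan basis of $A$, with conjugate chains for conjugate eigenvalues and real chains for real ones. We scale it so that a block of size $k$ at $|\lambda|=1$ reads $\lambda(I+J)$, with $J$ the upper shift. Let $X$ be the $k\times k$ matrix with a one in position $(k,1)$ and zeros elsewhere.

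\begin{thm}\label{thm:converse}
Let $(A,B)$ and $\nu$ be as in Theorem~\ref{thm:main}, and let $T$ be large. Every sound procedure satisfies
\[
\max\{R,s^{2}\}\le C\,T^{2}\kappa^{-1/\nu}
\]
with probability greater than $3/5$ under $(A,B)$.
\end{thm}
\begin{pf}
Take a block of size $\nu$ at $|\lambda|=1$ and replace it by $\lambda(I+J+\eps^{\nu}X)$. If $\lambda$ is not real, change the conjugate block accordingly. This gives a real matrix $A'$ with the eigenvalue $\lambda'=\lambda(1+\eps)$. Let $\theta'=(A',B)$.

For $t\le T$ we have $\|A^{t}\|\lesssim T^{\nu-1}$ and $|x_{\theta}(t)|\lesssim T^{\nu}$. The difference $d=x_{\theta'}-x_{\theta}$ obeys $d^{+}=Ad+(A'-A)(x_{\theta}+d)$. Therefore
\[
\max_{t\le T}|d(t)|\lesssim\eps^{\nu}T^{\nu}\Big(T^{\nu}+\max_{t\le T}|d(t)|\Big).
\]
Set $\eps^{\nu}=c\kappa T^{-2\nu}$. For $c$ small, Lemma~\ref{lem:kl} applies.

Let $\ell$ be a unit left eigenvector of $A'$ for $\lambda'$. Every bounded trajectory of $\theta'$ satisfies
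\begin{equation}\label{eq:balance}
\ell^{*}x(0)+\sum_{t\ge0}(\lambda')^{-t-1}\ell^{*}\big(Bv(t)+w(t)\big)=0.
\end{equation}
The terms containing $v$ contribute at most $b_{0}/\eps$, where $b_{0}=\sqrt m\,\|B\|$. A complex linear functional attains at least $1/\sqrt2$ of its norm on real unit vectors. So \eqref{eq:balance} is impossible for $w=0$ and some $x(0)$ of norm $2b_{0}/\eps$. The functional acting on $w$ has norm $((1+\eps)^{2}-1)^{-1/2}\ge(3\eps)^{-1/2}$. So \eqref{eq:balance} is also impossible for $x(0)=0$ and some $w$ with $\|w\|_{2}=3b_{0}/\sqrt\eps$.

Consequently, if $R>2b_{0}/\eps$ or $s>3b_{0}/\sqrt\eps$, a claim is false for $\theta'$ whatever the controller. By soundness this event has probability at most $\delta$ under $\theta'$. Lemma~\ref{lem:kl} completes the proof. \hfill$\blacksquare$
\end{pf}

Theorems~\ref{thm:main} and~\ref{thm:converse} together prove \eqref{eq:law}. The converse covers direct and identification-based methods, closed-loop experiments, and controllers that keep learning after deployment. It also shows that the exponent in Theorem~\ref{thm:uniform} is optimal whenever $\mathcal P$ contains a chain of $n$ integrators.

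\begin{rem}
Theorem~\ref{thm:uniform} does not extend as stated to several inputs. Take $m=n\ge2$, $A=I+J/T$ and $B=I$. These plants lie in one compact set and have $R_{\infty}=\infty$. Here $\|A^{t}\|\lesssim1$ for $t\le T$, so Lemma~\ref{lem:kl} applies to $A'=A+c\kappa T^{-2}X$. This matrix has an eigenvalue $1+\eps$ with $\eps^{n}=c\kappa T^{-n-1}$. The proof above then limits $R$ to order $T^{1+3/(2n)}$.
\end{rem}

\section{Comparison with invariant-set certificates}\label{sec:comparison}
The LMI designs of \cite{Bre:23}, \cite{Por:23} and \cite{Seu:23} certify a basin by exhibiting an invariant ellipsoid. We consider a wider class of methods.

An \emph{invariant-set procedure} runs any experiment and returns a bounded convex set $\Omega\subset\mathbb R^{n}$ containing $\{|x|<R\}$. For every plant, with probability at least $1-\delta$, this set must be controlled invariant. That is, for each $x\in\Omega$ there is $v\in[-1,1]^{m}$ with $Ax+Bv\in\Omega$.

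A set that is invariant for two indistinguishable plants remains invariant when the plant switches between them. Switching can produce exponential growth even when both plants have spectral radius one, as is familiar from the joint spectral radius (\cite{Jun:09}). This limits the whole class.

\begin{thm}\label{thm:sets}
Let $A$ have a Jordan block of size $k$ at an eigenvalue $\lambda$ with $|\lambda|=1$, and let $T$ be large. With probability greater than $1/2$ under $(A,B)$, every invariant-set procedure satisfies:
\begin{enumerate}
\item[(i)] $R\le C\,(T^{k}/\kappa)^{1/(k-1)}$, if $\lambda=\pm1$ and $k\ge2$;
\item[(ii)] $R\le C\,T\kappa^{-1/k}$, if $\lambda$ is not real.
\end{enumerate}
\end{thm}
\begin{pf}
In case (i), let $\mathcal X$ act as $X$ on the given block. In case (ii), let it act as $\left[\begin{smallmatrix}0&X\\X&0\end{smallmatrix}\right]$ on the given block and its conjugate. Let it be zero on all other blocks. Then $\mathcal X$ is real in the original coordinates. Put
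\[
Q=I+\eta\mathcal X,\qquad\theta'=(QAQ^{-1},QB).
\]
Since $x_{\theta'}=Qx_{\theta}$, the two responses differ by $O(\eta T^{k})$. Thus Lemma~\ref{lem:kl} applies whenever $0<\eta\le c\kappa T^{-k}$. With probability greater than $1-2/5-\delta>1/2$ under $\theta$, the set $\Omega$ is then controlled invariant for both plants.

Assume this event occurs and $R>0$. Then
\[
A\Omega\subset\Omega+B[-1,1]^{m}\subset(1+C/R)\Omega.
\]
The same holds for $A'$, and hence for convex combinations of $A$ and $A'$. The set $\Omega$ is bounded and contains a ball. So every product $\Pi$ of $\tau$ such combinations satisfies
\begin{equation}\label{eq:jsr}
\rho(\Pi)\le e^{C\tau/R}.
\end{equation}
We exhibit products with spectral radius at least $1+c$. It suffices to work on the selected blocks.

\emph{Case (i).} Take $\eta=c\kappa T^{-k}$. Here $X^{2}=0$, so $Q^{-1}=I-\eta X$. The terms linear in $\eta$ cancel in the trace, and
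\[
\operatorname{tr}\big(A^{\tau}(A')^{\tau}\big)=k-\eta^{2}\binom{\tau}{k-1}^{2}.
\]
For some integer $\tau\asymp\eta^{-1/(k-1)}$ this has modulus at least $2k$. The product then has spectral radius at least $2$, and \eqref{eq:jsr} gives $R\lesssim\tau$.

\emph{Case (ii).} Take $\eta=\tau^{-k}$, with an integer $\tau$ chosen below. Rescale each block by $\diag(\tau^{k-1},\dots,\tau,1)$. This turns $J$ into $J/\tau$ and $\eta\mathcal X$ into $\mathcal X/\tau$. Let $\Lambda=\diag(\lambda I,\bar\lambda I)$ and $\mathcal J=\diag(J,J)$. For $\alpha\in[0,1]$,
\[
(1-\alpha)A+\alpha A'=\Lambda\Big(I+\frac{\mathcal J+\alpha D}{\tau}+O(\tau^{-2})\Big),
\]
where
\[
D=\Lambda^{-1}\mathcal X\Lambda-\mathcal X=\begin{bmatrix}0&(\bar\lambda^{2}-1)X\\(\lambda^{2}-1)X&0\end{bmatrix}.
\]
At step $t$ choose $\alpha_{t}=(1+\operatorname{Re}\lambda^{2t})/2$. In the frame rotating with $\Lambda^{t}$, this step is $I+\mathcal M_{t}/\tau+O(\tau^{-2})$, with
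\[
\mathcal M_{t}=\mathcal J+\alpha_{t}\Lambda^{-t}D\Lambda^{t}.
\]
Since $\lambda^{2}\ne1$, the sequences $\alpha_{t}\lambda^{\pm2t}$ have a common time average $h$. It equals $1/2$ if $\lambda^{2}=-1$ and $1/4$ otherwise. Put $\mathcal M=\mathcal J+hD$. The sums $\Sigma_{t}=\sum_{j<t}(\mathcal M_{j}-\mathcal M)$ are combinations of geometric sums and are bounded. The change of variables $I+\Sigma_{t}/\tau$ turns every step into $I+\mathcal M/\tau+O(\tau^{-2})$. The product of $\tau$ steps is therefore
\[
\Pi=\Lambda^{\tau}\big(e^{\mathcal M}+O(1/\tau)\big).
\]

The matrix $\mathcal M$ is a weighted cyclic shift of size $2k$. Its weights multiply to $h^{2}|\lambda^{2}-1|^{2}>0$, so it has a positive eigenvalue. Hence $\rho(\Pi)\ge1+c$ when $\tau$ is large and $|\lambda^{\tau}-1|$ is below a fixed tolerance. The integers meeting this tolerance have bounded gaps. We can thus choose such a $\tau\asymp T\kappa^{-1/k}$ with $\tau^{-k}\le c\kappa T^{-k}$. Then \eqref{eq:jsr} gives $R\lesssim\tau$. \hfill$\blacksquare$
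\end{pf}

\begin{table}[ht]
\centering
\caption{Exponent of $T$ in the certifiable radius, for fixed $\sigma$ and $\delta$.}\label{tab:exponents}
\begin{tabular}{lcc}
\hline
Plant&Optimal&Invariant sets\\
\hline
Integrator&$5/2$&no loss shown\\
Double integrator&$9/4$&no loss shown\\
Triple integrator&$13/6$&at most $7/4$\\
Quadruple integrator&$17/8$&at most $3/2$\\
Undamped oscillator&$5/2$&at most $3/2$\\
\hline
\end{tabular}
\end{table}

Table~\ref{tab:exponents} lists some consequences. For an undamped oscillator, any invariant ellipsoid or polytope needs at least of the order of $R^{2/3}$ samples to certify radius $R$, whereas $R^{2/5}$ suffice. A better estimator or a sharper sector condition cannot close this gap. The procedure of Section~\ref{sec:design} avoids it because it uses the time invariance of the plant and never asks for a set that is invariant for all of $\Theta$. Theorem~\ref{thm:sets} limits the certificate only: the true basin of an LMI controller may be larger than the set that can be shown invariant.

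\section{Conclusions}
For controllable input saturated plants with spectral radius one, observed in Gaussian measurement noise, we have determined up to constants the basin radius and the disturbance energy that a long experiment can certify. Linear dynamic feedback attains the optimum. Convex invariant sets miss it by a power of $T$ when there are undamped oscillations or long integrator chains. With one input, a uniform guarantee also covers exponentially unstable plants.

The min-max problem based on \eqref{eq:minmax} is not convex, and we make no claim about its computational cost. An efficient design with the same rate remains to be found, as do the sharp uniform rate for several inputs and the corresponding law under process noise.

\end{document}
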